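\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{prop}[Thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[Thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pa}{\partial}
\newcommand{\na}{\nabla}
\newcommand{\La}{\Lambda_D}
\newcommand{\ep}{\epsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{A Sharp Threshold for the Curse of Dimensionality in Mollified PINNs for Fractional Advection--Diffusion Equations in Bounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study advection--diffusion on a bounded Lipschitz domain in $\R^d$, with the spectral Dirichlet fractional Laplacian of order $\alpha\in(0,2]$ and a divergence-free drift that is tangent to the boundary and has H\"older exponent $\beta\in(0,1]$. We assume that the geometric constants, the time horizon and suitable norms of the data are polynomial in $d$, and that the domain and the data can be approximated by ReLU networks of polynomial size. If $\alpha+\beta>1$, a spectrally mollified physics-informed neural network (PINN) reaches accuracy $\delta$, with high probability, using a number of neurons and samples polynomial in $d/\delta$, provided that its training loss is nearly minimized. The loss is computed from killed random walks started at uniform points of the domain, and requires no mesh and no eigenfunctions. If $\alpha+\beta\le1$, there are data of the same kind whose solution is not within $1/100$, in root mean square, of any ReLU network with $2^{d/4}$ neurons. On these data, randomized algorithms need $2^d$ evaluations of the drift to compute a single linear functional of the solution. The lower bounds use no complexity-theoretic hypothesis.
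\end{abstract}

\section{Introduction}

Fractional diffusion models transport in which long jumps cannot be neglected \cite{MK}. When the transported quantity is also stirred by an incompressible flow inside an absorbing container $\Omega\subset\R^d$, one is led to
\begin{equation}\label{pde}
\pa_t\psi+u\cdot\na\psi+\La^\alpha\psi=f\quad\text{in }Q=(0,T)\times\Omega,\qquad \psi(0)=\psi_0,
\end{equation}
where $\La$ is the square root of the Dirichlet Laplacian and $u$ is divergence-free and tangent to $\pa\Omega$.

Physics-informed neural networks (PINNs) \cite{RPK} solve an equation by minimizing its residual at sample points. For \eqref{pde} the residual of a network need not be defined, because a network need not belong to the domain of $\La^\alpha$. Abdo, Chai, Hu and Yang \cite{ACHY} proposed to apply an average of the Dirichlet heat semigroup to the network before forming the residual. Their analysis concerns smooth data in a fixed dimension. Its rate in the network size $n$ is $n^{-1/(d+1)}$, the loss is integrated exactly, and the spectral operators are taken as given. This leaves open whether the method has the two properties for which PINNs are mainly wanted: that they work without a mesh, and that their cost is polynomial in $d$.

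Polynomial bounds are known in several neighboring settings. In the whole space, Monte Carlo schemes have been converted into networks for Kolmogorov equations \cite{GHJW,JSW} and for equations with jumps \cite{GS}, with Lipschitz constants of the coefficients that do not grow with $d$. Fractional parabolic equations in the whole space with spectral Barron data are treated in \cite{CLSSS}. On bounded domains there are results for the Poisson equation on convex domains \cite{GH} and under an exterior ball condition \cite{BCLPZ}, and for the integral fractional Laplacian without drift \cite{Val}. These approximate the solution and do not control a residual. Bounds that include the sampling error are available for Kolmogorov equations with affine coefficients, both for regression \cite{BGJ} and for PINNs \cite{DM}. Monte Carlo evaluation of residuals for the integral fractional Laplacian was proposed in \cite{GWYZ}. We know of no polynomial bound for \eqref{pde} with $\alpha<2$.

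We determine exactly for which orders $\alpha\in(0,2]$ and H\"older exponents $\beta\in(0,1]$ of the drift such a bound holds. A single number $K\ge d$ bounds the time horizon, the geometry, the norms of the data, and the prefactor in the size of networks approximating the domain and the data; see (H1)--(H3) below. Errors are measured with respect to the uniform probability measure on $\Omega$.
\begin{itemize}
\item If $\alpha+\beta>1$, a mollified PINN with $(K/\delta)^C$ neurons and samples suffices for accuracy $\delta$. With high probability the training loss can be made small, and it bounds the true error of \emph{every} network in the class (Theorem \ref{main}). The cost is polynomial in the dimension, the accuracy, the time horizon and the norm of the drift simultaneously.
\item If $\alpha+\beta\le1$, there are problems with $K=d^C$ for which plain networks and mollified networks of subexponential size fail, and so do randomized algorithms that use subexponentially many values of the drift (Theorem \ref{lower}). The $C^\beta$ norms of the drifts are polynomial in $d$, and are bounded if $\alpha+\beta<1$.
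\end{itemize}
We assume that uniform points of $\Omega$ can be drawn. We do not prove that any particular optimizer finds a small training loss.

The line $\alpha+\beta=1$ is the scaling threshold familiar from uniqueness and regularity theory in fixed dimension \cite{TTW,CW,SVZ}. Our results identify it as the threshold for polynomial complexity, with the critical line itself on the intractable side. They also give the mollifier of \cite{ACHY} a second role. Unmollified PINNs with unrestricted weights can overfit \cite{DBB}. After mollification the residual depends only on values of the network, and this is why no bound on weights or derivatives is needed.

\subsection{Dirichlet fractional Laplacian}
Let $\Omega$ be a bounded Lipschitz domain with outer normal $\nu$. \emph{All integrals over subsets of $\R^d$ and over $\pa\Omega$ are divided by $|\Omega|$.} We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, use $\|\cdot\|$ also for operator norms, and put $\|g\|_Q^2=\int_0^T\|g(t)\|^2dt$. Unless stated otherwise, functions on $\Omega$ are extended by zero.

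Let $A=-\Delta_D$, with $\cD(A)=\{w\in H_0^1:\Delta w\in L^2\}$, and let $\La^s=A^{s/2}$. Our regularizer is
\[
J_\ep=\int_0^\infty e^{-s}e^{s\ep\Delta_D}\,ds=(1+\ep A)^{-1}.
\]
We use an exponential weight because the logarithmic average in \cite{ACHY} tends to the identity only at the rate $1/|\ln\ep|$. For $0<\alpha<2$ the spectral theorem gives
\begin{equation}\label{balak}
A^{\alpha/2}=c_\alpha\int_0^\infty(1-J_\sigma)\,\sigma^{-1-\alpha/2}d\sigma\quad\text{on }\cD(A),
\end{equation}
and the same formula holds for any nonnegative self-adjoint operator.

\subsection{Networks and admissible data}
A \emph{network of size $n$} has $n$ ordered neurons. Each neuron is the positive part of an affine function of the inputs and the earlier neurons. The output is an affine function of the inputs and all the neurons. For $M\ge1$, let $\cF(n,M)$ consist of the networks of size $n$ in the variables $(t,x)$, with output clipped to $[-M,M]$.

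Piecewise linear networks with $W$ parameters and $U$ units have pseudodimension $O(WU)$ \cite{BHLM}, which here is $O((n+d)^3)$. By Haussler's packing bound \cite{Hau}, for every probability measure $P$ and $0<\eta\le M$,
\begin{equation}\label{pack}
\text{an $\eta$-separated subset of $\cF(n,M)$ in $L^2(P)$ has at most }(2M/\eta)^{C(n+d)^3}\text{ elements.}
\end{equation}

Fix $\alpha\in(0,2]$, $\beta\in(0,1]$ and $p\ge1$, and let $K\ge d\ge2$. We call \eqref{pde} \emph{$K$-admissible} if the following hold.
\begin{itemize}
\item[(H1)] $T\le K$, $\Omega\subset\{|x|<K\}$, and there is $X\in C^1(\R^d;\R^d)$ with $|X|,|\na X|\le K$ and $X\cdot\nu\ge1$ a.e.\ on $\pa\Omega$.
\item[(H2)] The data are Borel measurable. For each $t$, both $u(t)$ and $f(t)$ are bounded by $K$ and are $\beta$-H\"older on $\overline\Omega$ with constant $K$. Moreover $\na\cdot u=0$ in $\Omega$, $u\cdot\nu=0$ a.e.\ on $\pa\Omega$, $|\psi_0|\le K$ and $\|\La^\alpha\psi_0\|\le K$.
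\item[(H3)] For each $\eta\in(0,1)$, there are networks of size at most $K\eta^{-p}$ within $\eta$ of $u_1,\dots,u_d,f$ in $L^2(Q)$ and of $\psi_0$ in $L^2(\Omega)$. There is also a network $\chi$ of that size with $|\Omega\,\triangle\,\{\chi>0\}|\le\eta|\Omega|$.
\end{itemize}
Every bounded Lipschitz domain satisfies the geometric conditions in (H1) for some $K$. For a convex domain lying between the balls of radii $1/k$ and $k$ about the origin, a cutoff of $kx$ serves as $X$, with bounds $O(k^2)$. Hypotheses like (H3) are the usual ones in \cite{GHJW,GH,BCLPZ}.

Throughout, $C,c>0$ depend only on $\alpha,\beta,p$. Numerical factors and powers of $d$ are absorbed in $K^C$. By (H1), $A\ge K^{-2}$.

Put $B=u(t)\cdot\na$ and $L=B+\La^\alpha$. The zero extension of $u(t)$ is divergence-free in $\R^d$. The operator $B$ is antisymmetric on $H_0^1$ and extends by duality to a map $L^2\to\cD(\La^{-1})$. For $\ep\le1$,
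\begin{equation}\label{LJ}
\|LJ_\ep\|,\ \|J_\ep L\|\le 2K/\ep .
\end{equation}

\subsection{Residuals and errors}
We let the network represent a time derivative, so that no initial or boundary residual is needed. For $\phi\in L^2(Q)$, the trial function and its residual are
\[
\psi_\phi(t)=J_\ep\Big(J_\ep\psi_0+\int_0^t\phi(s)\,ds\Big),\qquad
\cR[\phi]=\pa_t\psi_\phi+L\psi_\phi-f .
\]
As in \cite{ACHY}, the generalization error is the size of the residual, $\cE_G[\phi]=\|\cR[\phi]\|_Q$. The total error is
\[
\cE[\phi]=\|\psi-\psi_\phi\|_*,\qquad \|g\|_*=\sup_t\|g(t)\|+\sup_t\|\La^{\alpha/2}g(t)\|+\|\La^\alpha g\|_Q .
\]

The training error is built from two kinds of random steps. Let $h\in(0,1)$ and $r=h^{1/8}$. Let $Z$ be a standard Gaussian vector, and let $\omega,s,U$ be uniform on the unit sphere, on $[0,1]$ and on $[-K,K]$, all independent. Define
\begin{gather*}
Gg(x)=\one_\Omega(x)\,\E\,(\one_\Omega g)(x+\sqrt{2h}\,Z),\qquad W_t=\one_\Omega V_t\one_\Omega,\\
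V_tg(x)=\E\,g(x+br\omega),\qquad b=\one\{\omega\cdot u(t,x+sr\omega)<U\}.
\end{gather*}
Thus $G$ is a Gaussian step and $W_t$ is a step biased against the drift, both killed outside $\Omega$. On $L^2(\Omega)$ set
\[
A_h=\frac{1-G}h,\qquad B_h=\frac{2dK}r(1-W_t),\qquad L_h=B_h+A_h^{\alpha/2},\qquad J_{\ep,h}=(1+\ep A_h)^{-1}.
\]
The numbers $\pi_k=|\binom{\alpha/2}{k}|$, $k\ge1$, sum to one and satisfy $\pi_k\le Ck^{-1-\alpha/2}$. With $q=\ep/(\ep+h)$ and $\Gamma=2dK/r+h^{-\alpha/2}\le3K^2/h$, the geometric and binomial series give
\begin{equation}\label{series}
J_{\ep,h}=\sum_{k\ge0}(1-q)q^kG^k,\qquad L_h=\Gamma(1-\Pi_t),\qquad
\Pi_t=\frac{2dK}{r\Gamma}W_t+\frac{h^{-\alpha/2}}\Gamma\sum_{k\ge1}\pi_kG^k .
\end{equation}
Both $J_{\ep,h}$ and $\Pi_t$ are therefore expectations over killed walks. Consider
\[
\cR_h[\phi]=J_{\ep,h}\phi+\Gamma(1-\Pi_t)J_{\ep,h}\Big(J_{\ep,h}\psi_0+\int_0^t\phi\Big)-f .
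\]
Apart from $-f$, it has five terms, three of which involve $\phi$. At a point $z=(t,x)$, simulate one walk for each term, and replace $\int_0^t\phi$ by $t$ times the value of $\phi$ at a uniform time in $(0,t)$. If $\xi$ collects these random choices, we obtain an unbiased estimator of $\cR_h[\phi](z)$ of the form
\begin{equation}\label{est}
\widehat\cR[\phi](z,\xi)=\mu_0(z,\xi)+\sum_{k=1}^3\mu_k(z,\xi)\,\phi(Y_k(z,\xi)),\qquad|\mu_k|\le K^C/h .
\end{equation}
Here $\mu_k$ and $Y_k$ do not depend on $\phi$, and killed walks have weight zero. The training error is given by
\[
\cE_T[\phi]^2=\frac Tm\sum_{i=1}^m\Big|\frac1m\sum_{j=1}^m\widehat\cR[\phi](z_i,\xi_{ij})\Big|^2,
\]
with independent uniform points $z_i\in Q$ and independent copies $\xi_{ij}$ of $\xi$.

This loss uses only point values of the data and membership tests for $\Omega$. For $\ep\le1$, one sample of \eqref{est} takes at most $K^C/h$ steps on average. Indeed, $\lceil K^2/h\rceil$ consecutive Gaussian steps end in $\{|x_1|<K\}$ with probability at most $\pi^{-1/2}$.

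\subsection{Organization of the paper}
Section \ref{sec:reg} proves a commutator estimate for $J_\ep$ and compares the random walk operators with the spectral ones. Section \ref{sec:gen} constructs networks of polynomial size with small residual. Section \ref{sec:tot} bounds the total error by the training error. The lower bounds are in Section \ref{sec:low}, and open questions are in Section \ref{sec:con}. Appendix \ref{app} proves well-posedness with polynomial constants.

\section{Properties of the Regularizers}\label{sec:reg}

In this section we assume (H1) and (H2). The regularizers do not commute with $\Delta$ on functions that violate the boundary condition. For instance, $J_\ep\Delta1=0\ne\Delta J_\ep1$. The same example contradicts the commutation identity on $H^2(\Omega)$ stated in \cite{ACHY}, and we use no result of that paper.

The boundary terms are controlled by the Rellich--Ne\v cas theorem (see \cite[Chapter 5]{Nec} and \cite[Appendix A]{MS}). It states that on a bounded Lipschitz domain every $w\in\cD(A)$ has $\pa_\nu w\in L^2(\pa\Omega)$, and that for $v,w\in\cD(A)$ and $Y\in C^1(\R^d;\R^d)$,
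\begin{equation}\label{rellich}
(Y\cdot\na v,Aw)+(Av,Y\cdot\na w)=\int_\Omega\big(\na Y+\na Y^T-(\na\cdot Y)I\big)\na v\cdot\na w-\int_{\pa\Omega}(Y\cdot\nu)\,\pa_\nu v\,\pa_\nu w .
\end{equation}

\begin{prop}\label{bdry}
For $w\in\cD(A)$, $g\in H^1(\R^d)$ and $|y|\le1$,
\begin{align}
\|\pa_\nu w\|_{L^2(\pa\Omega)}^2&\le K^C\|\na w\|\,\|Aw\|,\label{normal}\\
\Big|\int_\Omega(\na w\cdot\na g-g\,Aw)\Big|&\le K^C\|Aw\|\,\|g\|_{L^2(\Omega^c)}^{1/2}\|g\|_{H^1(\Omega^c)}^{1/2},\label{green}\\
\|\na w(\cdot+y)-\na w\|_{L^2(\R^d)}&\le K^C|y|^{1/4}\|Aw\|.\label{shift}
\end{align}
\end{prop}

\begin{proof}
For \eqref{normal}, take $Y=X$ and $v=w$ in \eqref{rellich}, and use $\|\na w\|\le K\|Aw\|$. The integral in \eqref{green} equals $\int_{\pa\Omega}g\,\pa_\nu w$, and
\[
\int_{\pa\Omega}g^2\le\int_{\pa\Omega}g^2X\cdot\nu=-\int_{\Omega^c}\na\cdot(g^2X)\le K^C\|g\|_{L^2(\Omega^c)}\|g\|_{H^1(\Omega^c)} .
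\]
This proves \eqref{green}. The square of the left side of \eqref{shift} is $\int_\Omega\na w\cdot\na g$ with $g=2w-w(\cdot+y)-w(\cdot-y)$. Since $\|g\|_{L^2(\R^d)}\le2|y|\|\na w\|$ and $\|g\|_{H^1(\R^d)}\le K^C\|Aw\|$, \eqref{shift} follows from \eqref{green}.
\end{proof}

Suppose that $g$ is $\beta$-H\"older on $\overline\Omega$ with constant $K$. Extend it to $\R^d$ with the same constant, and let $g_\ell$ be the average of the extension over balls of radius $\ell$. Then $g_\ell\in C^1$, and on $\overline\Omega$
\begin{equation}\label{avg}
|g_\ell-g|\le K\ell^\beta,\qquad|\na g_\ell|\le dK\ell^{\beta-1}.
\end{equation}
Vector fields are averaged componentwise.

The next estimate is in the spirit of \cite{CET}. For Lipschitz drifts on smooth domains, the underlying resolvent computation is due to Abdo and Lin \cite[Proposition 3.1]{AL}. For H\"older drifts one has to regularize $u$, which destroys both incompressibility and tangency.

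\begin{prop}\label{comm}
For $0<\ep\le1$, $s,s'\in[0,1]$, $w\in\cD(\La^s)$ and $g\in\cD(\La^{s'})$,
\[
|([J_\ep,B]w,g)|\le K^C\ep^{(\beta-1+s+s')/2}\|\La^sw\|\,\|\La^{s'}g\| .
\]
\end{prop}

\begin{proof}
The commutator is bounded on $L^2$, so we may assume $w\in H_0^1$. Put $v=J_\ep w$ and $v'=J_\ep g$. Substituting $w=v+\ep Av$ and $g=v'+\ep Av'$, and using antisymmetry, we get
\[
([J_\ep,B]w,g)=-\ep\big[(Bv,Av')+(Av,Bv')\big].
\]
Write $u=u_\ell+(u-u_\ell)$ and apply \eqref{rellich} with $Y=u_\ell$. On the boundary, $|u_\ell\cdot\nu|=|(u_\ell-u)\cdot\nu|\le K^C\ell^\beta$. By \eqref{avg} and \eqref{normal}, the bracket is bounded by
\[
K^C\Big[\ell^{\beta-1}\|\na v\|\|\na v'\|+\ell^\beta\big(\|\na v\|\|Av'\|+\|Av\|\|\na v'\|\big)\Big].
\]
Choose $\ell=\sqrt\ep$. The spectral theorem gives $\|\na v\|\le\ell^{s-1}\|\La^sw\|$ and $\|Av\|\le\ell^{s-2}\|\La^sw\|$, and likewise for $v'$. The claim follows.
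\end{proof}

\begin{prop}\label{source}
For $0<\ep\le1$ and every $t$, $\|(1-J_\ep)f(t)\|\le K^C\ep^{\beta/4}$.
\end{prop}

\begin{proof}
Let $\ell=\ep^{1/4}$, $g=f(t)_\ell$, $e=(1-J_\ep)g$ and $w=J_\ep e$. Then
\[
\|e\|^2=\ep(Aw,g)=\ep\int_\Omega\na w\cdot\na g-\ep\int_{\pa\Omega}g\,\pa_\nu w .
\]
We have $\|\na w\|\le\ep^{-1/2}\|e\|$, and \eqref{normal} gives $\|\pa_\nu w\|_{L^2(\pa\Omega)}\le K^C\ep^{-3/4}\|e\|$. Also $\int_{\pa\Omega}1\le\int_\Omega\na\cdot X\le dK$. Hence $\|e\|\le K^C\ep^{1/4}$, and we conclude with \eqref{avg}.
\end{proof}

We now compare the walks with the operators that they replace.

\begin{prop}\label{walk}
The operators $G,V_t,W_t$ are contractions on $L^1(\R^d)$, $L^2(\R^d)$ and $L^\infty(\R^d)$. In particular, $(L_hg,g)\ge0$. For $\ep,h\in(0,1)$ and every $t$,
\begin{equation}\label{cons}
\|J_{\ep,h}-J_\ep\|+\|L_hJ_{\ep,h}-LJ_\ep\|+\|J_{\ep,h}L_h-J_\ep L\|\le K^C\ep^{-2}h^c .
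\end{equation}
\end{prop}

\begin{proof}
\textbf{Step 1. The resolvent.} Let $w\in\cD(A)$, $g\in L^2(\Omega)$ and $\tilde g=h^{-1}\int_0^he^{s\Delta}g\,ds$, where $e^{s\Delta}$ is the heat semigroup of $\R^d$. Then $(A_hw,g)=\int_\Omega\na w\cdot\na\tilde g$.

Let $y$ be $h$ times the squared Fourier frequency. The map $g\mapsto\tilde g$ has symbol $\varpi=(1-e^{-y})/y\in[e^{-y},1]$, so both $y\varpi^2$ and $(1-\varpi)^2$ are at most $1-e^{-y}$. Plancherel's theorem gives
\[
\|\na\tilde g\|_{L^2(\R^d)}\le\|A_h^{1/2}g\|,\qquad\|\tilde g-g\|_{L^2(\R^d)}\le h^{1/2}\|A_h^{1/2}g\| .
\]
Since $g=0$ outside $\Omega$, \eqref{green} yields $|((A_h-A)w,g)|\le K^Ch^{1/4}\|Aw\|\|A_h^{1/2}g\|$. The identity $J_\sigma-J_{\sigma,h}=\sigma J_{\sigma,h}(A_h-A)J_\sigma$ then gives
\begin{equation}\label{res}
\|J_{\sigma,h}-J_\sigma\|\le K^Ch^{1/4}\sigma^{-1/2}\qquad\text{for all }\sigma>0 .
\end{equation}

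\step{Step 2. The fractional power.} We claim that
\begin{equation}\label{frac}
\|A_h^{\alpha/2}J_{\ep,h}-A^{\alpha/2}J_\ep\|\le K^C\ep^{-2}h^c.
\end{equation}
For $\alpha=2$ this follows from $AJ_\ep=(1-J_\ep)/\ep$, its analogue for $A_h$, and \eqref{res}. For $\alpha<2$, note that
\[
\|(1-J_{\sigma,h})J_{\ep,h}-(1-J_\sigma)J_\ep\|\le\min\big\{2\sigma/\ep,\ K^Ch^{1/4}(\sigma^{-1/2}+\ep^{-1/2})\big\}.
\]
Insert this in \eqref{balak} and split the integral at $\sigma=h^{1/12}$. The two parts are at most $C\ep^{-1}h^{(2-\alpha)/24}$ and $K^C\ep^{-1/2}h^{1/8}$.

\step{Step 3. The biased step preserves Lebesgue measure.} The zero extension of $u$ is divergence-free. Hence, for each $\rho>0$, the flux $\E\,\omega\cdot u(t,x+\rho\omega)$ vanishes for a.e.\ $x$. It follows that $\E b=1/2$ a.e., and
\[
V_tg(x)=\tfrac12g(x)+\E\Big[\Big(\tfrac12-\frac{\omega\cdot u(t,x+sr\omega)}{2K}\Big)g(x+r\omega)\Big].
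\]
The substitution $(x,\omega,s)\mapsto(x+r\omega,-\omega,1-s)$ shows that $V_t^*$ is the same operator with $-u$ in place of $u$. Both are contractions on $L^\infty$, and hence on $L^1$ and $L^2$. The same follows for $W_t$, and it is clear for $G$.

\step{Step 4. The drift.} For $w\in\cD(A)$ and $x\in\Omega$,
\[
B_hw(x)=-\frac{2dK}r\,\E\big[b\,(w(x+r\omega)-w(x))\big].
\]
By \eqref{shift}, replacing the increment by $r\omega\cdot\na w(x)$ costs at most $K^Cr^{1/4}\|Aw\|$ in $L^2$. What remains is $d\,\E[(\omega\cdot u(t,x+sr\omega))\,\omega]\cdot\na w(x)$. With $u(t,x)$ in place of $u(t,x+sr\omega)$, this expression would equal $Bw(x)$.

For $|y|\le r$, we distinguish whether $x+y\in\Omega$, and use that $\na w=0$ a.e.\ outside $\Omega$. This gives, for a.e.\ $x\in\Omega$,
\[
|u(t,x+y)-u(t,x)|\,|\na w(x)|\le Kr^\beta|\na w(x)|+K|\na w(x)-\na w(x+y)| .
\]
Applying \eqref{shift} again, we find $\|(B_h-B)w\|\le K^Ch^c\|Aw\|$. Since $\|B_h\|\le K^Ch^{-1/8}$, \eqref{res} implies
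\[
\|B_hJ_{\ep,h}-BJ_\ep\|\le K^C(h^{1/8}\ep^{-1/2}+h^c\ep^{-1}).
\]
Together with \eqref{frac}, this bounds the second term of \eqref{cons}. The third operator in \eqref{cons} is the adjoint of the second one for the drift $-u$.
\end{proof}

\section{Generalization Error Estimates}\label{sec:gen}

In this section $\alpha+\beta>1$ and the problem is $K$-admissible. By Theorem \ref{wp}, the solution satisfies $\|\psi\|_*\le K^C$. The function that the network should approximate is
\[
\phi_\ep=\pa_tJ_\ep\psi=J_\ep(f-L\psi),
\]
for which $\psi_{\phi_\ep}=J_\ep^2\psi$. Its random walk counterpart is $\phi_{\ep,h}=J_{\ep,h}(f-L_h\psi_h)$, where $\psi_h$ solves
\[
\pa_t\psi_h+L_h\psi_h=f,\qquad\psi_h(0)=\psi_0 .
\]

\begin{prop}\label{target}
For $\ep,h\in(0,1)$,
\[
\cE_G[\phi_\ep]\le K^C\ep^c,\qquad\sup_t\|\psi_h(t)-\psi(t)\|\le K^Ch^c,\qquad\|\phi_{\ep,h}-\phi_\ep\|_Q\le K^C\ep^{-2}h^c .
\]
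\end{prop}

\begin{proof}
We have
\[
\cR[\phi_\ep]=(J_\ep^2-1)f-J_\ep[J_\ep,B]\psi-[J_\ep,B]J_\ep\psi .
\]
Apply Proposition \ref{source}, and Proposition \ref{comm} with $s=\min\{\alpha,1\}$ and $s'=0$. Since $\beta-1+s>0$, the first bound follows.

For $\sigma\in(0,1)$ put $v=J_{\sigma,h}J_\sigma\psi$. Then
\[
\pa_tv+L_hv-f=\big[(\pa_t+L)J_\sigma^2\psi-f\big]+(J_{\sigma,h}-J_\sigma)\phi_\sigma+(L_hJ_{\sigma,h}-LJ_\sigma)J_\sigma\psi .
\]
By the first bound, \eqref{LJ} and \eqref{cons}, the right side has $L^2(Q)$ norm at most $K^C(\sigma^c+\sigma^{-3}h^c)$. The same bound holds for $\sup_t\|v-\psi\|$, because $\|(1-J_\sigma^2)\psi\|\le2\sigma^{\alpha/4}\|\La^{\alpha/2}\psi\|$. Since $(L_hg,g)\ge0$, the energy estimate gives this bound for $\sup_t\|v-\psi_h\|$ as well. The choice $\sigma=h^{c/6}$ proves the second claim, with a smaller $c$. The third follows from
\[
\phi_{\ep,h}-\phi_\ep=(J_{\ep,h}-J_\ep)f-(J_{\ep,h}L_h-J_\ep L)\psi_h-J_\ep L(\psi_h-\psi).\qedhere
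\]
\end{proof}

We turn the walks into networks by freezing their random choices, as in \cite{GHJW}. The networks in (H3) are accurate only on average, and the approximate drift is not divergence-free. This is harmless because the exact steps are contractions on $L^1$.

\begin{prop}\label{net}
For $\ep,h,\eta\in(0,1)$ there are $n,M\le(K/(h\eta))^C$, independent of the $K$-admissible problem, such that $\psi_h$ and $\phi_{\ep,h}$ are each within $\eta$, in $L^2(Q)$, of an element of $\cF(n,M)$.
\end{prop}

\begin{proof}
\textbf{Step 1. Representation.} Take a Poisson process of rate $\Gamma$ on $(0,T)$. Let $P(t,s)$ be the product of the operators $\Pi_\tau$ over its points $\tau\in(s,t)$, with later times on the left. Let $\vartheta$ be an independent uniform time in $(0,T)$. The Dyson series for $L_h=\Gamma(1-\Pi_t)$ reads
\begin{equation}\label{dyson}
\psi_h(t)=\E\big[P(t,0)\psi_0+T\one_{t>\vartheta}P(t,\vartheta)f(\vartheta)\big].
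\end{equation}

Call an operator on functions of $(t,x)$ \emph{elementary} if it is $G$ or $W_t$, or if it acts as $G$ or $W_\tau$ for $t>\tau$ and as the identity for $t\le\tau$. Expand $\Pi_\tau$ and $J_{\ep,h}$ by \eqref{series}. Each of $\psi_h$ and $\phi_{\ep,h}$ becomes a sum of at most five terms
\[
\lambda\,\E[S_1\cdots S_kg],\qquad|\lambda|\le K^C/h .
\]
Here $k$ is random, the $S_i$ are random elementary operators, and $g$ is one of $f(t,x)$, $\psi_0(x)$ and $\one_{t>\vartheta}f(\vartheta,x)$.

Since $\sum_jj^{\alpha/4}\pi_j\le C$, subadditivity gives $\E k^{\alpha/4}\le C(1+\ep/h+\Gamma T)\le K^C/h$. Discarding the event $k>k_0$ therefore causes a uniform error of at most $K^Ch^{-2}k_0^{-\alpha/4}$. We fix $k_0\le(K/(h\eta))^C$ so that this error is at most $\eta/4$ in $L^2(Q)$.

\step{Step 2. Replacement of the data.} Take the networks of (H3) with accuracy $\eta'$, and put $\tilde\Omega=\{\chi>0\}$. Clip the other networks to $[-K,K]$ and multiply them by $\one_{\tilde\Omega}$. The resulting functions $\tilde u,\tilde f,\tilde\psi_0$ are within $K^C\eta'$ of $u,f,\psi_0$ in $L^1=L^1((0,T)\times\R^d)$. Define $\tilde S_i$ and $\tilde g$ from these data.

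The $\tilde S_i$ are contractions on $L^\infty$, and the $S_i$ are contractions on $L^1$. For any bounded function $v$,
\[
|(V_\tau-\tilde V_\tau)v|(x)\le K^{-1}\|v\|_\infty\,\E|u-\tilde u|(\tau,x+sr\omega).
\]
Together with the $L^1$ contractivity of $V_\tau$ and $e^{h\Delta}$, this gives
\[
\|S_i-\tilde S_i\|_{L^\infty\to L^1}\le K^C\big(\eta'+\|(u-\tilde u)(\tau)\|_{L^1(\R^d)}\big).
\]
The last term is needed only when $S_i$ uses the drift at a Poisson time $\tau$. The expected sum of the norms $\|(u-\tilde u)(\tau)\|_{L^1(\R^d)}$ over all Poisson times is $\Gamma\|u-\tilde u\|_{L^1}$. Now use
\[
S_1\cdots S_kg-\tilde S_1\cdots\tilde S_k\tilde g=\sum_iS_1\cdots S_{i-1}(S_i-\tilde S_i)\tilde S_{i+1}\cdots\tilde S_k\tilde g+S_1\cdots S_k(g-\tilde g).
\]
Replacing the data changes the truncated expectations by at most $K^Ch^{-2}k_0\eta'$ in $L^1$, and by at most $K^C/h$ in $L^\infty$. A choice $\eta'\ge(h\eta/K)^C$ makes the change at most $\eta/4$ in $L^2(Q)$.

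\step{Step 3. Freezing.} For the moment, allow threshold neurons $y\mapsto\one_{y>0}$. Freeze all random choices, including the variables $Z,\omega,s,U$ of each step. Then $\tilde S_i$ becomes a map
\[
v\mapsto a(t,x)\,v\big(t,x+b(t,x)y\big),
\]
where $y$ is a constant vector and $a,b\in\{0,1\}$ are computed by at most $K^C(\eta')^{-p}$ neurons. The new position is an affine function of $x$ and of the neuron $b$. Multiplication by $a$ is exact, because
\[
av=(v-K(1-a))_+-(-v-K(1-a))_+\qquad\text{for }|v|\le K .
\]
The function obtained in Step 2 is thus the expectation of a random threshold network of size at most $K^Ck_0(\eta')^{-p}$, bounded by $M=K^C/h$. The average of $m_0$ independent copies has mean square error at most $TM^2/m_0$ in $L^2(Q)$. For $m_0=\lceil16KM^2/\eta^2\rceil$, some realization has error at most $\eta/4$.

\step{Step 4. Conclusion.} Replace every $\one_{y>0}$ by $(jy)_+-(jy-1)_+$, and clip the output to $[-M,M]$. For a fixed input, induction over the neurons shows that the output is unchanged once $j$ is large. By dominated convergence, some $j$ causes an error of at most $\eta/4$. The size has at most doubled.
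\end{proof}

\begin{Thm}\label{approx}
Let $\alpha+\beta>1$ and $\eta\in(0,1)$. There are $\ep^{-1},n,M\le(K/\eta)^C$, depending only on $\alpha,\beta,p,K,\eta$ and satisfying $2K\ep^{\alpha/4}\le\eta$, with the following property. For every $K$-admissible problem there are $\phi,\phi'\in\cF(n,M)$ such that
\[
\cE_G[\phi]\le\eta,\qquad\|\psi-\phi'\|_Q\le\eta .
\]
\end{Thm}

\begin{proof}
By \eqref{LJ}, $\cR$ is Lipschitz on $L^2(Q)$ with constant $K^C/\ep$. Use Proposition \ref{target}, and Proposition \ref{net} with accuracy $\eta_1$. We obtain $\phi$ and $\phi'$ with
\[
\cE_G[\phi]\le K^C(\ep^c+\ep^{-3}h^c+\ep^{-1}\eta_1),\qquad\|\psi-\phi'\|_Q\le K^Ch^c+\eta_1 .
\]
Choose first $\ep$, and then $h$ and $\eta_1$, as sufficiently high powers of $\eta/K$.
\end{proof}

\section{Total Error Estimates}\label{sec:tot}

The training error approximates the generalization error uniformly over the whole class of networks.

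\begin{prop}\label{unif}
Assume (H1) and (H2). For $\ep,h\in(0,1)$,
\[
\E\sup_{\phi\in\cF(n,M)}\big|\cE_T[\phi]-\cE_G[\phi]\big|\le K^CM\Big[\ep^{-3}h^c+h^{-1}\Big(\frac{(n+d)^3}m\Big)^{1/4}\Big].
\]
\end{prop}

\begin{proof}
By \eqref{LJ} and \eqref{cons}, $\|\cR_h[\phi]-\cR[\phi]\|_Q\le K^CM\ep^{-3}h^c$. Put $F_i[\phi]=m^{-1}\sum_j\widehat\cR[\phi](z_i,\xi_{ij})$. These variables are independent and identically distributed, and $|\widehat\cR[\phi]|\le D:=K^CM/h$. Conditioning on $z_i$ gives
\[
0\le T\,\E F_i[\phi]^2-\|\cR_h[\phi]\|_Q^2\le TD^2/m .
\]

Let $\sigma_i$ be independent random signs. We use symmetrization, the contraction principle \cite[Theorem 4.12]{LT} for the square function on $[-D,D]$, and the triangle inequality in $j$. This yields
\[
\E\sup_\phi\Big|\frac1m\sum_i\big(F_i[\phi]^2-\E F_i[\phi]^2\big)\Big|\le CD\,\E\sup_\phi\Big|\frac1m\sum_i\sigma_i\widehat\cR[\phi](z_i,\xi_{i1})\Big|.
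\]
Insert \eqref{est}, and remove the weights $\mu_k$ by the contraction principle. For any points $y_1,\dots,y_m$, Dudley's entropy bound and \eqref{pack} give
\[
\E\sup_\phi\Big|\frac1m\sum_i\sigma_i\phi(y_i)\Big|\le CM\Big(\frac{(n+d)^3}m\Big)^{1/2}.
\]
The Rademacher average of $\mu_0$ is at most $D/\sqrt m$. Consequently,
\[
\E\sup_\phi\big|\cE_T[\phi]^2-\|\cR_h[\phi]\|_Q^2\big|\le CTD^2\big((n+d)^3/m\big)^{1/2}.
\]
We conclude with $|x-y|\le|x^2-y^2|^{1/2}$, valid for $x,y\ge0$.
\end{proof}

\begin{Thm}\label{main}
Let $\alpha\in(0,2]$, $\beta\in(0,1]$, $\alpha+\beta>1$ and $p\ge1$. There are constants $C_0,C$, depending only on $\alpha,\beta,p$, with the following property. For $K\ge d\ge2$ and $\delta\in(0,1)$, one can choose
\[
\ep^{-1},\ h^{-1},\ n,\ M,\ m\ \le\ (K/\delta)^C,
\]
depending only on $\alpha,\beta,p,K,\delta$, so that for every $K$-admissible problem, with probability at least $1-\delta$,
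\begin{enumerate}
\item[(a)] $\cE[\phi]\le K^{C_0}\cE_T[\phi]+\delta$ for every $\phi\in\cF(n,M)$;
\item[(b)] $K^{C_0}\cE_T[\phi]\le\delta$ for some $\phi\in\cF(n,M)$.
\end{enumerate}
On this event, every $\phi\in\cF(n,M)$ that minimizes $\cE_T$ up to $\delta K^{-C_0}$ has $\cE[\phi]\le3\delta$.
\end{Thm}

\begin{proof}
The difference $\psi-\psi_\phi$ solves \eqref{pde} with source $-\cR[\phi]$ and initial value $(1-J_\ep^2)\psi_0$. We have $\|\La^{\alpha/2}(1-J_\ep^2)\psi_0\|\le2K\ep^{\alpha/4}$. Hence Theorem \ref{wp} gives
\[
\cE[\phi]\le K^{C_0}\big(\cE_G[\phi]+2K\ep^{\alpha/4}\big).
\]
Put $\eta=\delta K^{-C_0}/2$, and take $\ep,n,M$ from Theorem \ref{approx}. The step size used in the proof of that theorem was only auxiliary. We now choose the step size $h$ of the loss, and then $m$, so that the bound in Proposition \ref{unif} is at most $\delta\eta$. This is possible with $h^{-1},m\le(K/\delta)^C$. By Markov's inequality, $\sup_\phi|\cE_T-\cE_G|\le\eta$ with probability at least $1-\delta$. Both (a) and (b) follow.
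\end{proof}

\begin{rem}\label{mc}
Part (a) does not use (H3). Without (H3) one can also estimate $(\psi(T),\psi_0)$ within $\delta$, with probability $1-\delta$, from $(K/\delta)^C$ uniform points of $\Omega$, membership tests and values of the data. It suffices to sample the truncation of \eqref{dyson}, and to apply Proposition \ref{target} and Chebyshev's inequality.
\end{rem}

\section{Lower Error Estimates}\label{sec:low}

We now show that Theorems \ref{approx} and \ref{main}, and the Monte Carlo bound in Remark \ref{mc}, fail when $\alpha+\beta\le1$.

\begin{Thm}\label{lower}
Let $\alpha,\beta>0$ and $\alpha+\beta\le1$. There are $C,p,d_0$, depending only on $\alpha,\beta$, such that for each $d\ge d_0$ there is a finite family of $d^C$-admissible problems with the following properties. All members have $T=1$, $f=0$, the same cube $\Omega$, the same $\psi_0\in C_c^\infty(\Omega)$ with $|\psi_0|\le1$, and smooth drifts.
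\begin{enumerate}
\item[(a)] For some member, $\|\psi-\phi\|_Q>1/100$ for every network $\phi$ of size at most $2^{d/4}$.
\item[(b)] Given $\ep>0$ and $1\le n,M\le2^{d/4}$, some member has $\|\psi-\psi_\phi\|_Q>1/100$ for every $\phi\in\cF(n,M)$.
\item[(c)] Consider any adaptive randomized algorithm that uses fewer than $2^d$ exact point values of $u$. For some member, it computes $(\psi(1),\psi_0)$ within $1/100$ with probability at most $1/2$.
\end{enumerate}
If $\alpha+\beta<1$, then $\sup_t\|u(t)\|_{C^\beta}\le C$ for all members and all $d\ge d_0$.
\end{Thm}

The drift carries a wave to an exponentially high frequency before diffusion can damp it. At that frequency an exponentially small velocity suffices to change the sign of the wave. The drift then brings the wave back. The pattern of mixing, perturbing and unmixing comes from non-uniqueness and non-selection examples for transport equations \cite{Dep,CCS,GGS}. In our setting the diffusivity stays equal to one.

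\begin{proof}
\textbf{Step 1. The data.} Let $R=\pi d^4$, $\varrho=R/(4d)$ and $\Omega=(-R,R)^d$. Take a smooth even function $a_0$ with values in $[0,1]$, supported in $\{\varrho\le|y|\le R-\varrho\}$ and equal to one on $\{2\varrho\le|y|\le R-2\varrho\}$, with $|a_0^{(j)}|\le C\varrho^{-j}$ for $j=1,2$. Put
\[
a(x)=\prod_{i=1}^da_0(x_i),\qquad\psi_0=a\cos(x_1+x_2).
\]
Then $|\na a|+|\Delta a|\le Cd^{-2}$ and $\|a\|^2\ge(1-1/d)^d\ge1/4$. Integrating $a^2\cos(2x_1+2x_2)$ by parts, we get $\|\psi_0\|\ge1/3$ for large $d$.

Fix a smooth nondecreasing function $\zeta$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. For $\sigma=(\sigma_3,\dots,\sigma_d)\in\{\pm1\}^{d-2}$, let $\zeta_\sigma(x)=\prod_{i\ge3}\zeta(\sigma_ix_i)$. Near $\operatorname{supp}a$ these functions are locally constant, with values $0$ and $1$. The functions $\zeta_\sigma\psi_0$ have disjoint supports and equal norms, and their sum is $\psi_0$.

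Let $\chi_0(x_1,x_2)\in C_c^\infty((-R,R)^2)$ equal one on $[-R+\varrho,R-\varrho]^2$, with $\|\chi_0\|_{C^2}\le C$. All our drifts have the form
\[
u=\big(-\pa_2(\chi_0\Phi),\ \pa_1(\chi_0\Phi),\ 0,\dots,0\big).
\]
They are therefore divergence-free and tangent to $\pa\Omega$.

We compare the solution with the real parts of functions $\theta=ae^{i\varphi}$ whose phase satisfies $\pa_t\varphi+u\cdot\na\varphi=0$ on $\operatorname{supp}a$. Since $\alpha<1$ and $\|\theta\|\le1$, interpolation gives
\begin{equation}\label{wkb}
\|(\pa_t+L)\theta\|\le\|u\cdot\na a\|+\|\na\theta\|^\alpha .
\end{equation}
The drifts are smooth, so Theorem \ref{wp} applies to them with H\"older exponent one. We use only its estimate \eqref{energy}, whose constant is one.

\step{Step 2. Doubling the frequency.} Let $\kappa\in(0,1/2)$ be a small constant, and set
\[
\kappa_j=\kappa(j+1)^{-4},\qquad\tau_j=\kappa_j^22^{-\alpha j},\qquad j_*=\lceil2d/(1-\alpha)\rceil,\qquad N_*=2^{j_*}.
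\]
Thus $N_*^{1-\alpha}\ge4^d$. Let $S_j$ be smooth, odd and $2\pi$-periodic, with $S_j(y)=y$ for $|y|\le\pi(1-\kappa_j)$, $|S_j|\le\pi$ and $|S_j'|\le C/\kappa_j$. Its primitive $P_j(y)=\int_0^yS_j$ is uniformly bounded. On a time interval $[t_0,t_0+\tau]$ we write $\rho(t)=\zeta((t-t_0)/\tau)$.

For $j=0,\dots,j_*-1$ and $N=2^j$, apply the following two shears in succession, each for a time $\tau_j$:
\begin{align*}
\Phi&=-\dot\rho\,N^{-2}P_j(Nx_1),&\varphi&=Nx_1+Nx_2+\rho\,S_j(Nx_1);\\
\Phi&=\tfrac12\dot\rho\,N^{-2}P_j(Nx_2),&\varphi&=2Nx_1+Nx_2+\rho\,S_j(Nx_2).
\end{align*}
In both cases $\pa_t\varphi+u\cdot\na\varphi=0$ on $\operatorname{supp}a$. The time integral of \eqref{wkb} over either shear is at most
\[
Cd^{-2}N^{-1}+C\tau_j(N/\kappa_j)^\alpha\le C(d^{-2}2^{-j}+\kappa_j).
\]
At the end of the first shear, $\theta=ae^{i(2Nx_1+Nx_2)}$ outside a set of relative measure $\kappa_j$. At the end of the second, $\theta=ae^{2iN(x_1+x_2)}$ outside such a set. Each restart of $\theta$ from the pure wave costs at most $2\sqrt{\kappa_j}$ in $L^2$. Summing over $j$, we arrive at $ae^{iN_*(x_1+x_2)}$ with total error at most $C(\sqrt\kappa+d^{-2})$.

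\step{Step 3. Changing the signs.} The members of the family are indexed by arrays of bits $b_{k,\sigma}\in\{0,1\}$, with $1\le k\le2^d$. Put $b_k=\sum_\sigma b_{k,\sigma}\zeta_\sigma$. Take $2^d$ consecutive time intervals of length $2^{-d}\tau_{j_*}$. On the $k$th of them, use
\[
\Phi=\pi\dot\rho\,N_*^{-1}x_2\,b_k,\qquad\varphi=N_*(x_1+x_2)+\pi\sum_{k'<k}b_{k'}+\pi\rho\,b_k .
\]
Again $\varphi$ is transported exactly on $\operatorname{supp}a$. The integral of \eqref{wkb} over all these intervals is at most $C2^dN_*^{-1}d^{-2}+C\tau_{j_*}N_*^\alpha\le C(d^{-2}+\kappa)$. At the end, the amplitude $a$ has been replaced by
\[
a_b=\sum_\sigma s_\sigma\zeta_\sigma a,\qquad s_\sigma=(-1)^{\sum_kb_{k,\sigma}},
\]
which satisfies the same bounds as $a$.

\step{Step 4. Returning to low frequency.} Apply the shears of Step 2 in reverse order, with $1-\rho$ in place of $\rho$ and $a_b$ in place of $a$. We reach $\theta_b=a_be^{i(x_1+x_2)}$ at a time $t_1\le C\kappa^2$ that does not depend on $b$. Set $u=0$ afterwards.

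We have $\|(A-2)\theta_b\|\le Cd^{-2}$, and $|\lambda^{\alpha/2}-2^{\alpha/2}|\le|\lambda-2|$ for $\lambda\ge0$. So $\gamma(t)\theta_b$, with $\gamma(t)=\exp(-2^{\alpha/2}(t-t_1))$, has residual at most $Cd^{-2}$. The constants so far do not depend on $\kappa$. We fix $\kappa$ small and take $d$ large. Then $t_1\le1/2$, and \eqref{energy} gives
\begin{equation}\label{profile}
\sup_{1/2\le t\le1}\|\psi(t)-\Psi_s(t)\|\le\frac1{100},\qquad\Psi_s(t)=\gamma(t)\sum_\sigma s_\sigma\zeta_\sigma\psi_0 .
\end{equation}
On this time interval $0.24\le\gamma\le1$.

\step{Step 5. Admissibility.} Condition (H1) and the bounds on $\psi_0$ hold with $K=d^C$. Write $u=u'+u''$, where $u''$ is the drift of Step 3. During a shear of level $j$,
\[
|u'|\le C\kappa_j^{-2}N^{\alpha-1},\qquad|\na_{t,x}u'|\le C\kappa_j^{-4}N^\alpha .
\]
The shears act on disjoint time intervals and vanish at their endpoints. By interpolation, the space-time $C^\beta$ norm of $u'$ is therefore at most
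\[
C\max_{j\le j_*}\,(j+1)^{16}\,2^{j(\alpha+\beta-1)}.
\]
This is at most $Cd^{16}$, and it is bounded if $\alpha+\beta<1$. For large $d$ we also have
\[
|u''|+|\na_xu''|\le d^C2^dN_*^{\alpha-1}\le2^{-d/2}.
\]
This proves (H2) and the last assertion of the theorem.

For (H3) we use the following standard consequence of piecewise linear interpolation \cite{Yar}. Suppose that a function of at most three variables is $\beta$-H\"older with constant $D\ge2$ on a box of side $D$. Then it is uniformly within $\eta$ of a network of size $(D/\eta)^C$. This applies to $u'$, which depends only on $(t,x_1,x_2)$. It also applies to multiplication on $[-1,1]^2$, and hence, factor by factor, to $\psi_0$. In both cases the size is $(d/\eta)^C$. The cube is $\{R-\max_i|x_i|>0\}$, which is defined by a network of size $Cd$.

If $\eta\ge2^{1-d/2}$, we approximate $u''$ by zero. Otherwise $2^d\le4\eta^{-2}$, and we can afford to treat each bit separately. Each component of $u''$ is a sum of at most $4^d$ products of $d$ factors. After normalization, each factor is bounded by one, depends on at most two variables, and has Lipschitz constant at most $2^{Cd}$. Accuracy $\eta/2$ is thus reached with size $(2^d/\eta)^C\le C\eta^{-C}$. This proves (H3), with $K=d^C$ and a fixed $p$.

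\step{Step 6. Conclusion.} Every sign pattern $s=(s_\sigma)$ occurs in the family. By the Gilbert--Varshamov bound, there are at least $\exp(2^{d-5})$ patterns of which any two differ in at least a quarter of their entries. The corresponding profiles $\Psi_s$ are separated in $L^2((1/2,1)\times\Omega)$ by at least $0.24\cdot\frac13\cdot2^{-1/2}>0.056$.

Suppose that (a) fails. Clipping to $[-1,1]$ is a contraction that fixes $\Psi_s$. By \eqref{profile}, each profile is then within $0.018$ of an element of $\cF(n,1)$, where $n=\lfloor2^{d/4}\rfloor$. These elements are $0.02$-separated in $L^2(Q)$. Now \eqref{pack} gives $2^{d-5}\le C(2^{d/4}+d)^3$, which is false for large $d$.

The map $\phi\mapsto\psi_\phi$ does not depend on the drift, and it is $1$-Lipschitz on $L^2(Q)$. If (b) failed, the same argument would produce $\exp(2^{d-5})$ elements of $\cF(n,M)$ that are $0.02$-separated. Then $2^{d-5}\le Cd(2^{d/4}+d)^3$, which is again false.

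For (c), let $b_{k,\sigma}$ depend only on $k$, and choose these $2^d$ bits independently and uniformly. By \eqref{profile}, $(\psi(1),\psi_0)$ has absolute value at least $\frac13(0.08-0.01)>1/100$, and its sign is determined by the parity of the bits. One value of $u$ depends on at most one bit. After fewer than $2^d$ evaluations, the parity is therefore still uniform. The success probability is at most $1/2$ on average, and hence for some member.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

Within the class (H1)--(H3), the mollified PINN has polynomial size and sample complexity for every fixed $p$ if and only if $\alpha+\beta>1$. Outside this range, the obstruction applies equally to plain ReLU networks, however they are trained, and to randomized algorithms based on point values of the drift.

Several questions remain. The exponent $C$ in Theorem \ref{main} is large, and we have not tried to optimize it. We do not know whether gradient methods find the near-minimizers whose existence is proved here, although part (a) certifies any network that they return. Finally, on the line $\alpha+\beta=1$ our examples have H\"older norms that grow polynomially with $d$. We leave open the critical case with norms bounded independently of the dimension.

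\appendix
\section{Existence, Uniqueness and Stability of Solutions}\label{app}

By a solution of \eqref{pde} we mean a function $\psi\in L^2(Q)$ such that $\psi(t)=\psi_0+\int_0^t(f-L\psi)\,ds$ in $\cD(\La^{-2})$ for all $t\in[0,T]$.

\begin{Thm}\label{wp}
Let $\alpha+\beta>1$. Assume (H1) and the conditions on $u$ in (H2). For all $\psi_0\in\cD(\La^{\alpha/2})$ and $f\in L^2(Q)$, there is a unique solution of \eqref{pde}. With $C_0=C_0(\alpha,\beta)$, it satisfies
\begin{align}
\|\psi(t)\|&\le\|\psi_0\|+\int_0^t\|f(s)\|\,ds,\label{energy}\\
\|\psi\|_*&\le K^{C_0}\big(\|\La^{\alpha/2}\psi_0\|+\|f\|_Q\big).\label{maxreg}
\end{align}
\end{Thm}

\begin{proof}
\textbf{Step 1. The transport term.} We claim that for $w\in\cD(A)$,
\begin{equation}\label{absorb}
|(Bw,\La^\alpha w)|\le\tfrac14\|\La^\alpha w\|^2+K^C\|w\|^2 .
\end{equation}
If $\alpha>1$, the left side is at most $K\|w\|^{1-1/\alpha}\|\La^\alpha w\|^{1+1/\alpha}$, and Young's inequality applies.

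If $\alpha\le1$, choose $s$ with $(1+\alpha-\beta)/2<s<\alpha$. This is possible exactly because $\alpha+\beta>1$. By \eqref{balak} and antisymmetry,
\[
(Bw,\La^\alpha w)=-\frac{c_\alpha}2\int_0^\infty([J_\sigma,B]w,w)\,\sigma^{-1-\alpha/2}d\sigma .
\]
For $\sigma\le1$, use Proposition \ref{comm} with $s'=s$; its proof involves only (H1) and the conditions on $u$. For $\sigma>1$, use $\|[J_\sigma,B]\|\le2K\sigma^{-1/2}$. The integral is at most $K^C(\|\La^sw\|^2+\|w\|^2)$ in absolute value. Interpolation and Young's inequality give \eqref{absorb}.

\step{Step 2. Existence.} The Galerkin approximations in the eigenfunctions of $A$ satisfy \eqref{energy}, because $B$ is antisymmetric. Testing their equation with $\La^\alpha\psi$ and using \eqref{absorb}, we obtain
\[
\frac d{dt}\|\La^{\alpha/2}\psi\|^2+\|\La^\alpha\psi\|^2\le K^C\|\psi\|^2+2\|f\|^2 .
\]
The right side is already controlled by \eqref{energy}. We can thus integrate directly, without Gronwall's inequality, and \eqref{maxreg} follows with a polynomial constant. A weak limit of the approximations is a solution that satisfies both bounds.

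\step{Step 3. Uniqueness.} Let $\psi$ be a solution with zero data, and let $g\in L^2(Q)$. After time reversal, Step 2 provides $v\in L^2(0,T;\cD(\La^\alpha))$ with $-\pa_tv-Bv+\La^\alpha v=g$ and $v(T)=0$. Both $J_\ep\psi$ and $J_\ep v$ belong to $H^1(0,T;L^2)$. Integrating the time derivative of their inner product gives
\[
\int_0^T\big(\psi,\ J_\ep^2g+[J_\ep^2,B]v\big)\,dt=0 .
\]
By Proposition \ref{comm} with $s=\min\{\alpha,1\}$ and $s'=0$, the commutator term tends to zero in $L^2(Q)$ as $\ep\to0$. Hence $\psi$ is orthogonal to every $g$, and $\psi=0$.
\end{proof}

\end{document}
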